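\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,lmodern,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proxy}{\hat r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Two-Level Water-Filling for Regret-Robust RLHF\\
under Every $\ell_p$ Transport Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust regret optimization (DRRO) protects reinforcement
learning from human feedback (RLHF) against errors in a learned reward. Wang, Liu
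and Blanchet found the optimal promptwise policy for the $\ell_1$ transport cost
and left the costs with $1<p<\infty$ as a convex program. We solve that program
for every such $p$, allowing a separate uncertainty scale for each response. The
optimizer is unique. It is the coordinatewise maximum of two water-filling curves,
which are fixed by four scalars however many responses there are. For $p=2$ it
can be written with one square root, whereas for $p=3/2$ no formula in radicals
exists even with three responses. We then determine exactly when DRRO is less
pessimistic than standard distributionally robust optimization (DRO). With equal
scales, DRRO at budget $\delta$ dominates DRO at budget $\kappa\delta$ under every
rank-preserving true reward if and only if $\kappa\ge\kappa_p$. The constant is
explicit and dimension-free: it equals $2^{1-1/p}$ for $p\le2$ and $p-1$ for
$p\ge3$. In particular, the known dominance at equal budgets holds only for $p=1$.
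\end{abstract}

\section{Introduction}

RLHF improves a language model by optimizing a reward model fitted to human
comparisons \citep{ouyang}. The fitted reward is imperfect, and pushing it too far
eventually lowers true quality \citep{gao}. A robust method accounts for this by
considering all rewards near the fitted one. DRO maximizes the worst value over
those rewards. DRRO minimizes the worst shortfall from the policy that would have
been best in hindsight.

\citet{wlb} formulated DRRO for RLHF with a Wasserstein ball whose transport cost
is an $\ell_p$ distance between reward vectors, and reduced it to one problem per
prompt. Their main result, Theorem~3.5, solves that problem for $p=1$: each
competitor of the best response is filled to a common level, and the remaining
probability goes to the best response. The case $p=\infty$ follows by doubling the
budget. Their Theorem~6.1 shows, again for $p=1$, that DRRO earns at least as much
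as DRO whenever the proxy ranks the responses correctly.

For $1<p<\infty$ they give a convex program with $n+1$ variables, where $n$ is the
number of responses. We know of no subsequent solution of it. This range includes
the Euclidean cost and, once responses have their own scales, axis-parallel
confidence ellipsoids. The difficulty is identified in their Proposition~4.5: the
threat posed by a response now depends on the whole policy, and not just on that
response's probability.

We use the fact that this dependence passes through a single number, the dual norm
of the policy. Given that number, every response has an explicit floor. The mass
left over after filling the floors need not go to the best response, because
concentration is itself a source of regret. It is spread along a second curve,
which has the shape of a DRO policy. The same description allows a sharp
comparison with DRO.

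\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Exact solution.} For all $1<p<\infty$, all budgets and all
response-dependent scales, we characterize the unique optimizer by four scalars
(Theorem~\ref{thm:main}). Four nested one-dimensional convex searches recover it
(Proposition~\ref{prop:search}).
\item \textbf{Shape.} The solution changes character at $p=2$. Leftover mass can
reach responses ranked below all the hedged ones exactly when $p>2$
(Theorem~\ref{thm:shape}).
\item \textbf{Explicit formulas.} The Euclidean optimizer needs one square root.
For general $p$, root finding cannot be replaced by radicals
(Proposition~\ref{prop:radicals}).
\item \textbf{DRO comparison.} For every $p$ we find the exact budget ratio at
which DRRO dominates DRO (Theorem~\ref{thm:dro}).
\end{enumerate}

Section~\ref{sec:model} gives the model, Section~\ref{sec:exact} solves it, and
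Section~\ref{sec:dro} compares it with DRO. Related work and all proofs are in the
appendices.

\section{Regret Robustness with a Weighted Transport Cost}
\label{sec:model}

Fix a prompt with $n\ge2$ responses and proxy rewards
$\proxy_1\ge\cdots\ge\proxy_n$. A policy is a point $\pi$ of the simplex
$\Delta_n$. Fix a budget $\delta>0$, an exponent $1<p<\infty$ with conjugate
$q=p/(p-1)$, and scales $\sigma_1,\ldots,\sigma_n>0$. The transport cost and its
dual norm are
\[
\norm{v}=\Big(\sum_i|v_i/\sigma_i|^p\Big)^{1/p},
\qquad
\norm{v}_*=\Big(\sum_i|\sigma_iv_i|^q\Big)^{1/q}.
\]
A large $\sigma_i$ marks a response whose proxy reward is unreliable. The model of
\citet{wlb} is the case $\sigma\equiv1$.

Expected return depends on a reward law only through its mean. By Jensen's
inequality, the means of the laws within Wasserstein distance $\delta$ of the point
mass at $\proxy$ lie in the ball $\{s:\norm{s-\proxy}\le\delta\}$, and point masses
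attain the whole ball. The promptwise DRRO problem is therefore
\begin{equation}\label{eq:drro}
\min_{\pi\in\Delta_n}\ \max_{\norm{s-\proxy}\le\delta}\
\max_{\beta\in\Delta_n}\ip{\beta-\pi}{s}.
\end{equation}
If the policy and the adversary are free at each prompt, the full RLHF problem is
solved by solving \eqref{eq:drro} prompt by prompt \citep[Proposition~3.1]{wlb}.

Define the normalized gaps $g_i=(\proxy_1-\proxy_i)/\delta$, so that
$0=g_1\le\cdots\le g_n$, and let $N_i(\pi)=\norm{e_i-\pi}_*$. As in
\citet[Proposition~3.3]{wlb}, we may take $\beta$ to be a vertex and then maximize
over $s$ by norm duality. The worst-case regret of $\pi$ is $\delta\Phi(\pi)$, where
\begin{equation}\label{eq:Phi}
\Phi(\pi)=\ip{\pi}{g}+\max_i\{N_i(\pi)-g_i\}.
\end{equation}
We call a response \emph{tight} at $\pi$ if it attains this maximum. The tight
responses are the ones against which the policy is hedging.

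\section{Exact Promptwise Analysis}
\label{sec:exact}

\subsection{Floors and Spreads}

For $x\in[0,1]$ put
\[
h(x)=(1-x)^q-x^q,\qquad A(x)=(1-x)^{q-1}+x^{q-1}.
\]
Since $h'=-qA$, the function $h$ decreases strictly from $1$ to $-1$. The starting
point is the identity
\begin{equation}\label{eq:split}
N_i(\pi)^q=\norm{\pi}_*^q+\sigma_i^q\,h(\pi_i).
\end{equation}

Consider four \emph{levels} $t\ge0$, $S$, $\nu$ and $W>0$, with
$S-\sigma_i^q\le(t+g_i)^q$ for all $i$. They assign to response $i$ a \emph{floor}
and a \emph{spread},
\begin{equation}\label{eq:curves}
\begin{aligned}
f_i&=\min\big\{x\in[0,1]:\ S+\sigma_i^qh(x)\le(t+g_i)^q\big\},\\
d_i&=\left(\frac{(\nu-g_i)_+}{W\sigma_i^q}\right)^{p-1}.
\end{aligned}
\end{equation}
When $S=\norm{\pi}_*^q$, the floor is the least mass that keeps $N_i-g_i$ at or
below $t$. The spread is a power-law water-filling curve with water level $\nu$.

\begin{definition}[Balanced levels]\label{def:balanced}
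Let $\pi_i=\max\{f_i,d_i\}$. The levels are \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_i\pi_i=1,\qquad
\sum_i(\sigma_i\pi_i)^q=S,\qquad
\sum_iw_i=W,\qquad
\sum_iw_i(t+g_i)^{q-1}=1.
\end{equation}
Here the prices $w_i$ are given by
\[
w_i=\frac{g_i-\nu+W\sigma_i^q\pi_i^{q-1}}{\sigma_i^qA(\pi_i)}
\qquad\text{if }\pi_i>0.
\]
If $\pi_i=0$, then $w_i=0$, except on the boundary $S+\sigma_i^q=(t+g_i)^q$, where
any value $w_i\in[0,(g_i-\nu)/\sigma_i^q]$ may be used.
\end{definition}

\subsection{Two-Level Structure of the Optimizer}

\begin{theorem}[Two-level water-filling]\label{thm:main}
For every $1<p<\infty$, problem \eqref{eq:drro} has a unique solution $\pi^\star$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $g_i\ge(\sigma_1^q+\sigma_i^q)^{1/q}$ for all $i\ge2$, then
$\pi^\star=e_1$ and the minimax regret is zero.
\item Otherwise the minimax regret is positive and balanced levels exist. Every
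choice of balanced levels gives
\begin{equation}\label{eq:solution}
\pi_i^\star=\max\{f_i,d_i\},\qquad i=1,\ldots,n,
\end{equation}
and the minimax regret equals $\delta\,(t+\ip{\pi^\star}{g})$.
\end{enumerate}
\end{theorem}

Thus the probability of a response depends on the other responses only through
four numbers. The nonlinear system \eqref{eq:balance} produces no spurious
policies, and the optimizer can also be found without solving that system
directly. Define
\begin{align*}
\psi_i(x)&=\max\big\{(\sigma_ix)^q,\ S+\sigma_i^q(1-x)^q-(t+g_i)^q\big\},\\
\Lambda(t,W,S,\nu)&=t+\nu-\frac{WS}{q}
+\sum_{i}\min_{x\in[0,1]}\Big\{(g_i-\nu)x+\frac Wq\psi_i(x)\Big\}.
\end{align*}
Evaluating $\Lambda$ requires $n$ independent scalar convex minimizations.

\begin{proposition}[Four scalar searches]\label{prop:search}
We have
\begin{equation}\label{eq:nested}
\min_{\pi\in\Delta_n}\Phi(\pi)
=\min_{t\ge0}\ \sup_{W\ge0}\ \min_{S\in\R}\ \max_{\nu\in\R}\ \Lambda(t,W,S,\nu).
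\end{equation}
After the variables to its right have been optimized, each minimization is convex
and each maximization is concave in its own variable. In case (b) of
Theorem~\ref{thm:main}, choose optimal $t$, $W$, $S$, $\nu$ in this order, with
$W>0$. Such a choice exists, and the $n$ minimizers in the definition of $\Lambda$
are then $\pi_1^\star,\ldots,\pi_n^\star$.
\end{proposition}

\begin{remark}[The endpoints]
As $p\to1$ or $p\to\infty$, the function $\Phi$ converges uniformly, so every limit
point of \eqref{eq:solution} is optimal for the endpoint problem. At $p=1$ we have
$N_i=\max\{\sigma_i(1-\pi_i),\max_{j\ne i}\sigma_j\pi_j\}$. The constraints
$N_i\le t+g_i$ then become
\[
\Big(1-\frac{t+g_i}{\sigma_i}\Big)_+\le\pi_i\le\frac{t+\min_{j\ne i}g_j}{\sigma_i}.
\]
For a given $t$, one fills the floors and pours the rest in reward order up to the
caps. When $\sigma\equiv1$ the caps are redundant, so all leftover mass goes to the
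best response. This is the rule of \citet[Theorem~3.5]{wlb}, whose threshold is
$\proxy_1+\delta(t-1)$.
\end{remark}

\subsection{Interpreting the Two Levels}

With equal scales, both curves are nonincreasing functions of the gap. Hence
$\pi^\star_1\ge\cdots\ge\pi^\star_n$, and tied responses receive equal mass. The
next result describes how the two curves divide the ranking.

\begin{theorem}[Change of shape at $p=2$]\label{thm:shape}
Let $\sigma\equiv1$ and suppose the minimax regret is positive.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $p\ge2$, the tight responses at $\pi^\star$ have consecutive ranks.
\item If $p\le2$, no response ranked below the last tight one has positive mass.
Moreover, every $j$ with $\pi_j^\star>0$ satisfies
$\sum_{i<j}(\proxy_i-\proxy_j)\le2^{1/q}\delta$.
\item For every $p>2$, there is an instance in which a response ranked below all
tight responses has positive mass.
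\end{enumerate}
\end{theorem}

For $p\ge2$ the support therefore consists of a head on the spread curve, a band on
the floor curve, and a tail on the spread curve. Some of these may be empty, and
for $p=2$ the tail is always empty. The Euclidean policy takes the form
\[
\pi_i^\star=\max\Big\{0,\ \frac{\nu-g_i}{W},\ \frac{1+S-(t+g_i)^2}{2}\Big\}.
\]
Its levels need not be found by iteration.

\begin{proposition}[Solvability in radicals]\label{prop:radicals}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $p=2$, with arbitrary scales. Given its support and tight set,
$\pi^\star$ is one of at most two points computed from the $g_i$ and $\sigma_i^2$
by rational operations and one square root. If $\sigma\equiv1$, only $O(n^2)$ pairs
of support and tight set need to be tried.
\item Let $p=3/2$, $\sigma\equiv1$ and $g=(0,\gamma,\gamma)$ with
$\gamma=(13/16)^{1/3}$. No coordinate of $\pi^\star$ is expressible by radicals over
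$\mathbb Q$.
\end{enumerate}
\end{proposition}

\section{Comparing DRO and DRRO}
\label{sec:dro}

In this section $\sigma\equiv1$. Write $\pi^{\mathrm{DRRO}}(\delta)$ for
$\pi^\star$, and let $\pi^{\mathrm{DRO}}(\delta')$ be the unique maximizer of the
worst-case value $\ip{\pi}{\proxy}-\delta'\norm{\pi}_q$. Following \citet{wlb}, we
evaluate both policies under a true reward $\phi(\proxy_i)$ with $\phi$
nondecreasing. Define
\begin{equation}\label{eq:kappa}
F_p(\zeta)=\frac{(1+\zeta^p)^{1/p}\,(1-\zeta^{p-1})}{(1+\zeta^{p-1})(1-\zeta)},
\qquad
\kappa_p=2^{1-1/p}\sup_{0\le\zeta<1}F_p(\zeta).
\end{equation}

\begin{theorem}[Sharp budget ratio for dominance]\label{thm:dro}
Let $1<p<\infty$ and $\kappa>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\kappa\ge\kappa_p$, then for all $n$, $\proxy$, $\delta$ and nondecreasing
$\phi$,
\begin{equation}\label{eq:dominance}
\sum_i\pi_i^{\mathrm{DRRO}}(\delta)\,\phi(\proxy_i)
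\ \ge\ \sum_i\pi_i^{\mathrm{DRO}}(\kappa\delta)\,\phi(\proxy_i).
\end{equation}
The inequality is strict if $\phi$ is strictly increasing and the policies differ.
\item If $\kappa<\kappa_p$, then for every $n\ge2$ and $\delta>0$ there is a strictly
ordered $\proxy$ for which \eqref{eq:dominance} fails for every strictly increasing
$\phi$.
\item We have $\kappa_p=2^{1-1/p}$ for $1<p\le2$, and $\kappa_p=p-1$ for $p\ge3$.
\end{enumerate}
\end{theorem}

As $p\downarrow1$ the constant tends to $1$, in agreement with
\citet[Theorem~6.1]{wlb}. For $1<p<\infty$ it exceeds $1$, because $F_p(0)=1$. At
$p=\infty$ no ratio suffices, since DRO is then greedy at every budget while DRRO
hedges between close responses. Dominance at equal budgets is thus special to
$\ell_1$. For the Euclidean cost, the exact ratio is $\sqrt2$.

\section{Conclusion}

Water-filling describes regret-robust RLHF under every $\ell_p$ cost once the
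leftover mass is given its own water level. This description determines the policy
through four scalars and yields the exact budget ratio separating DRRO from DRO.

Some questions remain. We have not proved that the tight responses have
consecutive ranks when $1<p<2$; no other result here depends on this.
Proposition~\ref{prop:search} is an exact reduction, and we make no claim about its
bit complexity. The results also concern the promptwise problem, and do not provide
a sampled training algorithm for a parametrized policy.

\begin{thebibliography}{99}\small
\bibitem[Alizadeh and Goldfarb(2003)]{ag} F.~Alizadeh and D.~Goldfarb. Second-order
cone programming. \emph{Mathematical Programming}, 95:3--51, 2003.
\bibitem[Anava and Levy(2016)]{al} O.~Anava and K.~Levy. $k^*$-nearest neighbors:
From global to local. \emph{NeurIPS}, 2016.
\bibitem[Bajaj(1988)]{bajaj} C.~Bajaj. The algebraic degree of geometric
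optimization problems. \emph{Discrete \& Computational Geometry}, 3:177--191, 1988.
\bibitem[Bitar(2024)]{bitar} E.~Bitar. Distributionally robust regret minimization.
arXiv:2412.15406, 2024.
\bibitem[Chassein and Goerigk(2016)]{cg} A.~Chassein and M.~Goerigk. Min-max regret
problems with ellipsoidal uncertainty sets. arXiv:1606.01180, 2016.
\bibitem[Dixon and Mortimer(1996)]{dm} J.~D. Dixon and B.~Mortimer.
\emph{Permutation Groups}. Springer, 1996.
\bibitem[Fiechtner and Blanchet(2025)]{fb} L.-B. Fiechtner and J.~Blanchet.
Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025.
\bibitem[Gao et~al.(2023)]{gao} L.~Gao, J.~Schulman and J.~Hilton. Scaling laws for
reward model overoptimization. \emph{ICML}, 2023.
\bibitem[Hauser et~al.(2013)]{hkt} R.~Hauser, V.~Krishnamurthy and R.~T\"ut\"unc\"u.
Relative robust portfolio optimization. arXiv:1305.0144, 2013.
\bibitem[Kumar et~al.(2022)]{kumar} N.~Kumar, K.~Levy, K.~Wang and S.~Mannor.
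Efficient policy iteration for robust Markov decision processes via regularization.
arXiv:2205.14327, 2022.
\bibitem[Mastin et~al.(2014)]{mjc} A.~Mastin, P.~Jaillet and S.~Chin. Randomized
minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.
\bibitem[Ouyang et~al.(2022)]{ouyang} L.~Ouyang et~al. Training language models to
follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem[Rockafellar and Uryasev(2000)]{ru} R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2:21--41, 2000.
\bibitem[Stoye(2007)]{stoye} J.~Stoye. Minimax regret treatment choice with
incomplete data and many treatments. \emph{Econometric Theory}, 23:190--199, 2007.
\bibitem[Wang et~al.(2026)]{wlb} Y.~Wang, S.~Liu and J.~Blanchet. Wasserstein
distributionally robust regret optimization for reinforcement learning from human
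feedback. arXiv:2605.00155, 2026.
\end{thebibliography}

\appendix

\section{Literature Review}

\paragraph{Minimax regret.}
The closest work is \citet{wlb}. The model, formula \eqref{eq:Phi}, the idea of
filling floors before allocating leftover mass, and the comparison with DRO through
partial sums all come from that paper. Earlier, \citet{stoye} solved minimax-regret
choice among many treatments with interval bounds, which is the weighted case
$p=\infty$. \citet{mjc} study randomized minimax regret under intervals and finite
scenario sets. For ellipsoids, \citet{hkt} give conic approximations in portfolio
selection, and \citet{cg} study the complexity of combinatorial problems.
Wasserstein regret is developed in general by \citet{bitar} for the ex-post
criterion and by \citet{fb} for the ex-ante criterion.

\paragraph{Value robustness.}
The DRO policy for an $\ell_p$ ball is known to be proportional to the $(p-1)$th
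power of a thresholded reward \citep{kumar}; see \citet{al} for $p=2$. Our spread
curve has this form, with a different level and normalization.

\paragraph{Techniques.}
The variable $S$ in Proposition~\ref{prop:search} enters as in the variational
formula of \citet{ru}. It is classical that a program with a single second-order
cone can be solved analytically \citep{ag}, and Proposition~\ref{prop:radicals}(a)
reduces to that situation. The use of Galois groups to exclude formulas for
geometric optimization problems follows \citet{bajaj}.

\section{Proofs for the Promptwise Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: zero regret.}
Regret is nonnegative. If $\Phi(\pi)=0$, then $\pi$ is optimal for every reward in
the ball. The ball contains $\proxy+\varepsilon e_1$ for small $\varepsilon>0$, so
$\pi=e_1$. Also
\[
\Phi(e_1)=\max\Big\{0,\ \max_{i\ge2}\big[(\sigma_1^q+\sigma_i^q)^{1/q}-g_i\big]\Big\}.
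\]
This proves (a) and shows that $\min\Phi>0$ in case (b), which we now assume.

\emph{Step 2: optimality conditions.}
If $i$ is tight at $\pi$, then $N_i(\pi)>0$, since otherwise $\pi=e_i$ and
$\Phi(\pi)=g_i-g_i=0$. Thus each tight $N_i$ is differentiable at $\pi$, with
\[
\partial_jN_i=\frac{\sigma_j^q\pi_j^{q-1}}{N_i^{q-1}}\quad(j\ne i),
\qquad
\partial_iN_i=-\frac{\sigma_i^q(1-\pi_i)^{q-1}}{N_i^{q-1}}.
\]
By convexity, $\pi$ is optimal if and only if there are $\nu\in\R$ and a probability
vector $\lambda$ on the tight set such that
$g_j+\sum_i\lambda_i\partial_jN_i\ge\nu$ for all $j$, with equality when $\pi_j>0$.
Put $w_i=\lambda_i/N_i^{q-1}$ on the tight set, $w_i=0$ elsewhere, and
$W=\sum_iw_i>0$. The condition becomes
\begin{equation}\label{eq:kkt}
g_j+W\sigma_j^q\pi_j^{q-1}-w_j\sigma_j^qA(\pi_j)\ge\nu,
\qquad\text{with equality if }\pi_j>0.
\end{equation}

\emph{Step 3: an optimizer gives balanced levels.}
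Let $\pi$ be a minimizer, which exists by compactness. Set
$t=\max_i(N_i-g_i)\ge N_1\ge0$ and $S=\norm{\pi}_*^q$, and take $\nu,w,W$ from
Step~2. By \eqref{eq:split}, the floors exist and $\pi_j\ge f_j$. By \eqref{eq:kkt}
and $w_j\ge0$, we have $\pi_j\ge d_j$.

If $\pi_j=0$, both bounds are equalities. If $\pi_j>0$ and $w_j=0$, then
\eqref{eq:kkt} gives $\pi_j=d_j$. If $w_j>0$, then $j$ is tight, and $\pi_j=f_j$
because $h$ is strictly decreasing. Hence $\pi_j=\max\{f_j,d_j\}$ in all cases.
Condition \eqref{eq:kkt} gives the price rule of Definition~\ref{def:balanced}. The
last equation of \eqref{eq:balance} is $\sum_i\lambda_i=1$, and the other three hold
by construction.

\emph{Step 4: balanced levels give an optimizer.}
Given balanced levels, $\pi\in\Delta_n$ and $S=\norm{\pi}_*^q$. The bound
$\pi_i\ge f_i$ gives $N_i\le t+g_i$. The bound $\pi_i\ge d_i$ and the price rule give
$w_i\ge0$ and \eqref{eq:kkt}.

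Suppose $w_i>0$. If $\pi_i=0$, the price rule gives $N_i=t+g_i$. If $\pi_i>0$, then
$\pi_i>d_i$, so $\pi_i=f_i>0$, and again $N_i=t+g_i$. It follows that
$t=\max_i(N_i-g_i)$ and that $\lambda_i=w_i(t+g_i)^{q-1}$ is a probability vector on
the tight set. By Step~2, $\pi$ is optimal, with value $t+\ip{\pi}{g}$.

\emph{Step 5: uniqueness.}
Suppose $\pi\ne\pi'$ are minimizers, and let $\lambda$ be a multiplier for $\pi$. The
convex function
\[
\Phi_\lambda=\ip{\cdot}{g}+\sum_i\lambda_i(N_i-g_i)\le\Phi
\]
is minimized at $\pi$ with value $\min\Phi$. It is therefore constant on
$[\pi,\pi']$. So every $i$ with $\lambda_i>0$ is tight at $\pi'$, and $N_i$ is affine
on this segment. Strict convexity of $\norm{\cdot}_*$ then places $e_i$ on the line
through $\pi$ and $\pi'$.

If $\lambda=e_i$, then $\min\Phi\le\Phi_\lambda(e_i)=0$, which is false. Hence there
are two such indices $i\ne j$, and both policies lie on the edge $[e_i,e_j]$. On
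that edge $N_i-N_j=(\pi_j-\pi_i)\norm{e_i-e_j}_*$ is injective. Yet it equals
$g_i-g_j$ at both policies, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
The function $\Lambda$ is concave in $\nu$. Lagrange duality for the constraint
$\sum_i\pi_i=1$ on $[0,1]^n$ gives
\begin{equation}\label{eq:level1}
\max_\nu\Lambda=t+\min_{\pi\in\Delta_n}
\Big\{\ip{\pi}{g}+\frac Wq\Big(\sum_i\psi_i(\pi_i)-S\Big)\Big\}.
\end{equation}
The maximum is attained because the uniform policy is interior to the box. The
expression in braces is jointly convex in $(\pi,S)$, so \eqref{eq:level1} is convex
in $S$.

With $b_i=(t+g_i)^q-\sigma_i^qh(\pi_i)$, we have
\[
\sum_i\psi_i(\pi_i)-S=\norm{\pi}_*^q-S+\sum_i(S-b_i)_+.
\]
This is minimized at $S=\min_ib_i$. By \eqref{eq:split}, its minimum is
$\Gamma_t(\pi)=\max_i\{N_i(\pi)^q-(t+g_i)^q\}$. Therefore
\begin{equation}\label{eq:level2}
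\min_S\max_\nu\Lambda
=t+\min_{\pi\in\Delta_n}\Big\{\ip{\pi}{g}+\frac Wq\Gamma_t(\pi)\Big\},
\end{equation}
which is concave in $W$. Since $\Gamma_t$ is convex and $\Delta_n$ is compact, the
minimax theorem shows that the supremum over $W\ge0$ is
\[
t+\min\{\ip{\pi}{g}:\ \pi\in\Delta_n,\ N_i(\pi)\le t+g_i\text{ for all }i\},
\]
with value $+\infty$ if the constraints are infeasible. This is a partial minimum
of the convex epigraph form of \eqref{eq:Phi}. It is thus convex in $t$, and its
minimum is $\min\Phi$. Its only minimizer is $t=\max_i(N_i(\pi^\star)-g_i)$.

Fix this $t$ in case (b). By \eqref{eq:kkt}, $\pi^\star$ minimizes
$\ip{\pi}{g}+\frac1q\sum_iw_i\{N_i^q-(t+g_i)^q\}$, with value $\ip{\pi^\star}{g}$.
This function is at most the expression in braces in \eqref{eq:level2} for
$W=\sum_iw_i$. Hence that positive $W$ attains the supremum.

For any maximizing $W>0$, the expression in braces in \eqref{eq:level2} is strictly
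convex. It attains its minimum at $\pi^\star$, because $\Gamma_t(\pi^\star)=0$. For
an optimal $S$, any minimizer in \eqref{eq:level1} also minimizes \eqref{eq:level2},
and so equals $\pi^\star$. For an optimal $\nu$, the policy $\pi^\star$ then
minimizes the separable Lagrangian over the box. Each of its terms is strictly
convex, which proves the last claim.
\end{proof}

For equal scales we write $c=2^{1/q}=\norm{e_1-e_2}_q$.

\begin{lemma}[Swapping two responses]\label{lem:swap}
Let $\sigma\equiv1$. Every policy satisfies $|N_j-N_i|\le c\,|\pi_i-\pi_j|$. If $j$
is tight at $\pi^\star$ and $i<j$, then
\[
\pi_i^\star-\pi_j^\star\ge(g_j-g_i)/c.
\]
\end{lemma}

\begin{proof}
Let $\pi'$ be $\pi$ with coordinates $i$ and $j$ exchanged. Then
$N_j(\pi)=N_i(\pi')$ and $\norm{\pi-\pi'}_q=c\,|\pi_i-\pi_j|$, so the triangle
inequality gives the first claim. For the second, tightness gives
$g_j-g_i\le N_j-N_i$, and we already know that $\pi_i^\star\ge\pi_j^\star$.
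\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Write $\pi=\pi^\star$ and fix balanced levels.

\emph{(a)} Here $q\le2$. Let $H(x)=(S+h(x))^{1/q}$ on $[0,\pi_1]$, so that
$N_i=H(\pi_i)$. In the interior of this interval $H>0$ and $H'=-AH^{1-q}$. Using
\[
h(x)\big((1-x)^{q-2}-x^{q-2}\big)-A(x)^2=-\big(x(1-x)\big)^{q-2},
\]
we obtain
\[
H''=(q-1)H^{1-2q}\big(x(1-x)\big)^{q-2}
\Big[S\big(x^{2-q}-(1-x)^{2-q}\big)-1\Big].
\]
The bracket is nonpositive because $S\le1$ and $q\le2$. Consequently
$D(x)=H(x)-t-\nu+Wx^{q-1}$ is concave.

If $i$ is tight, then $D(\pi_i)=g_i-\nu+W\pi_i^{q-1}\ge0$ by \eqref{eq:kkt}. If $j$
is not tight and $\pi_j>0$, then $\nu-W\pi_j^{q-1}=g_j>H(\pi_j)-t$, so
$D(\pi_j)<0$. Now let $i<j<l$ with $i$ and $l$ tight. Concavity gives
$D(\pi_j)\ge0$, so either $j$ is tight or $\pi_j=0$. In the second case $\pi_l=0$ and
$N_j-g_j\ge N_l-g_l=t$, so $j$ is tight again.

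\emph{(b)} Here $q\ge2$. Put $U=\sum_j\pi_j^{q-1}$. Since
$(1-\pi_i)^{q-1}\ge\sum_{j\ne i}\pi_j^{q-1}$, we have $A(\pi_i)\ge U$. Let $K$ be the
union of the support and the tight set. Summing \eqref{eq:kkt} over $K$ gives
\[
\sum_{i\in K}(g_i-\nu)\ge\sum_iw_iA(\pi_i)-WU\ge0.
\]
Hence $m=\max K$ satisfies $g_m\ge\nu$, so $d_m=0$. If $\pi_m>0$, then $\pi_m=f_m>0$
and $m$ is tight. If $\pi_m=0$, then $m$ is tight by the definition of $K$. This
proves the first claim. For $j\le m$, Lemma~\ref{lem:swap} gives
\[
\sum_{i<j}(g_j-g_i)\le\sum_{i<m}(g_m-g_i)\le c\sum_{i<m}(\pi_i-\pi_m)\le c.
\]

\emph{(c)} Here $q<2$. Take $m\ge2$ responses with gap $0$ and one with gap $\gamma$.
Let $u$ be uniform on the first $m$. If $\gamma>c/m$, Lemma~\ref{lem:swap} shows that
the last response is not tight at $u$. The equalities in \eqref{eq:kkt} then force
$w_i=W/m$ for $i\le m$. Here $W=N_1(u)^{1-q}\ge1/2$, because $N_1(u)\le c$, and $\nu$
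equals
\[
\nu_0=W\big(m^{1-q}-A(1/m)/m\big).
\]
Thus, for $\gamma>c/m$, the policy $u$ is optimal exactly when $\gamma\ge\nu_0$.
Since $A\le2$ and $q<2$, we can fix $m$ so large that $\nu_0>c/m$.

The minimizer is unique and hence continuous in $\gamma$. For $\gamma$ slightly below
$\nu_0$, the last response is therefore still not tight at $\pi^\star$. It has
positive mass, since otherwise symmetry would give $\pi^\star=u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radicals}]
\emph{(a)} We may assume that the minimax regret is positive. Let $J$ be the support
and $T$ the tight set, and fix $j\in T$. Let $L$ be the set of points $z=(\pi,t)$
satisfying $\sum_i\pi_i=1$, $\pi_i=0$ for $i\notin J$, and
\[
\sigma_i^2(1-2\pi_i)-\sigma_j^2(1-2\pi_j)=(t+g_i)^2-(t+g_j)^2\qquad(i\in T).
\]
These equations are linear in $z$. Put $Q(z)=N_j(\pi)^2-(t+g_j)^2$ and
$\ell(z)=t+\ip{\pi}{g}$. Near the optimum $z^\star$, every point of $L$ with $Q\le0$
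is feasible for the epigraph problem. By uniqueness, $z^\star$ is a strict local
minimizer of $\ell$ on $L\cap\{Q\le0\}$. Also $Q(z^\star)=0$.

Let $V$ be the space of directions of $L$ along which $\ell$ is constant, and let
$M=\{z\in L:\nabla Q(z)\perp V\}$. This is an affine space given by linear equations
in the data. It contains $z^\star$, for otherwise a direction in $V$ would make $Q$
negative without changing $\ell$. No nonzero direction of $M$ lies in $V$, since both
$Q$ and $\ell$ would be constant along the corresponding line through $z^\star$.
Hence $\dim M\le1$. If $M$ is a line, $Q$ does not vanish identically on it, since
$\ell$ could then be decreased. So either $M=\{z^\star\}$, or $z^\star$ is one of at
most two zeros of the quadratic $Q$ on the line $M$.

If $\sigma\equiv1$, Theorem~\ref{thm:shape} shows that $T$ is an interval
$\{a,\ldots,m\}$ and that $J\subseteq\{1,\ldots,m\}$. If $i\le m$ has zero mass, then
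$N_i=N_m$, and tightness of $m$ forces $g_i=g_m$. Therefore $J$ is
$\{i:g_i\le g_m\}$ or $\{i:g_i<g_m\}$, which leaves at most $n(n+1)$ pairs. Among
the resulting candidates in $\Delta_n$, the one with the smallest $\Phi$ is
$\pi^\star$.

\emph{(b)} Now $q=3$, and uniqueness gives $\pi^\star=(1-2y,y,y)$ for some
$y\in[0,1/2]$. On such policies,
\[
N_1=10^{1/3}y,\qquad N_2^3=P(y):=2-9y+15y^2-8y^3.
\]
The convex function $\chi(y)=2\gamma y+P(y)^{1/3}-\gamma$ is a lower bound for
$\Phi$, and
\[
\chi'(y)=2\gamma-(1-2y)(3-4y)P(y)^{-2/3}.
\]
We have $\chi'(0)<0$ because $13/2<27/4$. We have $\chi'(1/20)>0$ because
$P(1/20)=1.5865$ and $\frac{13}{2}(1.5865)^2>2.52^3$. On $[0,1/20]$ we also have
$N_2-\gamma>0.22>N_1$, so $\Phi=\chi$ there. The optimal $y$ thus solves
$\chi'(y)=0$. In terms of $X=2-4y$, this gives
\begin{equation}\label{eq:sextic}
64X^3(1+X)^3=13\,(2X^3+3X^2+4)^2,
\end{equation}
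or $R(X):=12X^6+36X^5+75X^4-144X^3-312X^2-208=0$.

A rational root would be $13$-integral and congruent to $0$ or $-1$ modulo $13$. The
left side of \eqref{eq:sextic} would then have $13$-adic valuation at least $3$, and
the right side valuation $1$. So $R$ has no rational root. Modulo $7$,
\[
3R(X)\equiv(X-3)(X^5+6X^4+5X^3+3X^2+4X+5).
\]
At $X=0,\ldots,6$ the quintic takes the values $5,3,4,5,2,5,4$, so it has no root.
On dividing it by $X^2-sX+m$, the linear coefficient of the remainder vanishes only
for
\[
(s,m)=(0,1),\ (0,4),\ (1,1),\ (1,5),\ (3,0),\ (3,5),\ (5,0).
\]
The constant coefficients are then $1,5,5,4,5,6,5$. The quintic is therefore
irreducible modulo $7$.

It follows that $R$ is irreducible over $\mathbb Q$. By Dedekind's theorem, its Galois
group contains a $5$-cycle. This group is thus $2$-transitive, and hence primitive,
of degree $6$. A solvable primitive permutation group has prime-power degree
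\citep{dm}, so the group is not solvable. Neither $y$ nor $1-2y$ is expressible by
radicals.
\end{proof}

\section{Proof of the DRRO-Versus-DRO Comparison}

Write $\pi=\pi^{\mathrm{DRRO}}(\delta)$, $\rho=\pi^{\mathrm{DRO}}(\kappa\delta)$ and
$M_p=\sup_\zeta F_p(\zeta)\ge1$, so that $\kappa_p=cM_p$. We first recall the form of
$\rho$ \citep{kumar}. Let $\bar\nu$ be the unique number for which
$z_i=(\bar\nu-g_i)_+$ satisfies $\norm{z}_p=\kappa$. For every policy $\beta$,
H\"older's inequality gives
\[
\ip{\beta}{g}+\kappa\norm{\beta}_q
\ge\bar\nu-\ip{\beta}{z}+\kappa\norm{\beta}_q\ge\bar\nu.
\]
Equality holds exactly when $\beta$ is proportional to $z^{p-1}$. Hence
\begin{equation}\label{eq:rho}
\rho_i=z_i^{p-1}/Z,\qquad Z=\sum_iz_i^{p-1}.
\end{equation}

\begin{lemma}[Average slope of the DRO policy]\label{lem:slope}
For every $j\ge2$,
\[
\sum_{i<j}(\rho_i-\rho_j)\le\frac{M_p}{\kappa}\sum_{i<j}(g_j-g_i).
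\]
Moreover, $M_p=1$ for $p\le2$.
\end{lemma}

\begin{proof}
Since $g_j-g_i\ge z_i-z_j$ for $i<j$, it suffices to prove, with $\zeta=z_j$, that
\begin{equation}\label{eq:slope}
\frac{\norm{z}_p}{Z}\sum_i(z_i^{p-1}-\zeta^{p-1})_+\le M_p\sum_i(z_i-\zeta)_+.
\end{equation}
By homogeneity take $z_1=1$. The case $\zeta=1$ is trivial, so assume $\zeta<1$.

Suppose $p\le2$, and sum only over indices with $z_i>0$. For these,
\[
(z_i^{p-1}-\zeta^{p-1})_+\le z_i^{p-2}(z_i-\zeta)_+.
\]
The function $x^{p-2}$ is nonincreasing and $(1-\zeta/x)_+$ is nondecreasing.
Chebyshev's sum inequality with weights $z_i$ gives
\[
\Big(\sum_iz_i\Big)\sum_iz_i^{p-2}(z_i-\zeta)_+\le Z\sum_i(z_i-\zeta)_+.
\]
Since $\norm{z}_p\le\sum_iz_i$, this proves \eqref{eq:slope} with constant $1$. Taking
$z=(1,\zeta)$ shows that $F_p\le1$, so $M_p=1$.

Suppose $p\ge2$. Convexity of $x^{p-1}$ gives
\[
(z_i^{p-1}-\zeta^{p-1})_+\le\frac{1-\zeta^{p-1}}{1-\zeta}\,(z_i-\zeta)_+.
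\]
Put $Y=\sum_{i\ne1,j}z_i^{p-1}\ge\sum_{i\ne1,j}z_i^p$. Then
\[
\frac{\norm{z}_p}{Z}\le\frac{(1+\zeta^p+Y)^{1/p}}{1+\zeta^{p-1}+Y}
\le\frac{(1+\zeta^p)^{1/p}}{1+\zeta^{p-1}}.
\]
The last step holds because the middle expression is nonincreasing in $Y$, as
$p(1+\zeta^p+Y)\ge1+\zeta^{p-1}+Y$. Multiplying the two bounds gives
\eqref{eq:slope} with constant $F_p(\zeta)\le M_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dro}]
\emph{(a)} We show that $E_m=\sum_{i\le m}(\rho_i-\pi_i)\le0$ for every $m$. This is
clear if $\pi=e_1$, so we may assume positive minimax regret and fix balanced levels.

First we check that $\nu\le\bar\nu$. The gradient of a norm has dual norm $1$, so
$G=\sum_i\lambda_i\nabla N_i(\pi)$ satisfies $\norm{G}_p\le1$. The optimality
condition gives $\nu-g_j\le G_j$ for all $j$. Hence
$\norm{(\nu-g)_+}_p\le1\le\kappa$, which implies $\nu\le\bar\nu$.

Suppose $\max_mE_m>0$, and let $m$ be the largest maximizer. Then $m<n$, because
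$E_n=0$. The index $j=m+1$ satisfies $\pi_j>\rho_j\ge0$. There are two cases.

If $j$ is tight, then Lemmas~\ref{lem:swap} and~\ref{lem:slope}, together with
$1/c\ge M_p/\kappa$, give
\[
\sum_{i<j}\pi_i\ \ge\ m\pi_j+\frac1c\sum_{i<j}(g_j-g_i)
\ >\ m\rho_j+\frac{M_p}{\kappa}\sum_{i<j}(g_j-g_i)\ \ge\ \sum_{i<j}\rho_i.
\]
This contradicts $E_m>0$.

If $j$ is not tight, then $\pi_j=d_j>0$, so $g_j<\nu\le\bar\nu$. For every $i<j$,
\[
\frac{\pi_i}{\pi_j}\ge\frac{d_i}{d_j}
=\Big(\frac{\nu-g_i}{\nu-g_j}\Big)^{p-1}
\ge\Big(\frac{\bar\nu-g_i}{\bar\nu-g_j}\Big)^{p-1}=\frac{\rho_i}{\rho_j}.
\]
Hence $\pi_i>\rho_i$ for all $i\le m$, which again contradicts $E_m>0$.

Summation by parts now yields
\[
\sum_i(\pi_i-\rho_i)\phi(\proxy_i)
=\sum_{m<n}(-E_m)\big(\phi(\proxy_m)-\phi(\proxy_{m+1})\big)\ge0.
\]
Both policies are constant on each class of tied responses. If they differ, let $m$
be the last index of the first class on which they differ. Then $E_m<0$, so $m<n$ and
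$\proxy_m>\proxy_{m+1}$. This gives strictness.

\emph{(b)} Choose $\zeta\in[0,1)$ with $\kappa<cF_p(\zeta)$. Take two responses with
gaps $0$ and
\[
\gamma=\kappa(1-\zeta)(1+\zeta^p)^{-1/p}>0.
\]
Then $z=\kappa(1+\zeta^p)^{-1/p}(1,\zeta)$, and \eqref{eq:rho} gives
\[
\rho_1-\rho_2=\frac{1-\zeta^{p-1}}{1+\zeta^{p-1}}
=\frac{F_p(\zeta)\,\gamma}{\kappa}>\frac\gamma c.
\]
In particular $\gamma<c$. For two responses,
$\Phi(\pi)=\gamma\pi_2+\max\{c\pi_2,\,c\pi_1-\gamma\}$. As functions of $\pi_2$, the
two branches have slopes $\gamma+c>0$ and $\gamma-c<0$. The minimizer is their
crossing point, where $\pi_1-\pi_2=\gamma/c$. Thus $\pi_1<\rho_1$, and
\eqref{eq:dominance} fails for every strictly increasing $\phi$.

For $n>2$, append responses with distinct and sufficiently large gaps. Extending both
policies by zeros preserves \eqref{eq:kkt} and \eqref{eq:rho}, so the same conclusion
holds.

\emph{(c)} The case $p\le2$ is in Lemma~\ref{lem:slope}. For $p\ge3$, put
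$s=p-1\ge2$ and $\zeta=e^{-2u}$ with $u>0$. Then
\[
F_p=\frac{(2\cosh pu)^{1/p}\tanh su}{2\sinh u},
\qquad
\frac{d}{du}\log F_p=\frac{s}{\sinh su\,\cosh su}-\frac{\cosh su}{\cosh pu\,\sinh u}.
\]
By the product-to-sum formulas, this derivative is nonpositive if and only if
\[
2s\big(\sinh((s+2)u)-\sinh su\big)\le\sinh3su+\sinh su.
\]
Comparing Taylor coefficients, it suffices to show that
\[
2s\big((1+2/s)^k-1\big)\le3^k+1\qquad\text{for odd }k\ge1.
\]
The left side is nonincreasing in $s$, so it is at most $4(2^k-1)$. This equals
$3^k+1$ for $k=1,3$, and is smaller for $k\ge5$ because $(3/2)^5>4$. Hence $F_p$ is
nonincreasing in $u$, and
\[
M_p=\lim_{u\downarrow0}F_p=2^{1/p-1}(p-1).
\]
Multiplying by $c=2^{1-1/p}$ gives $\kappa_p=p-1$.
\end{proof}

\end{document}
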